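# The Privacy Cost of Switching to a Shadow Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow execution, the technique behind the verifier ShadowDP, lets a privacy proof discard its randomness alignment, restart from an execution that reuses the original noise, and reset its privacy cost. Injectivity is checked one sample at a time, so restarts can make the final alignment many-to-one. We ask how much privacy such a proof guarantees when its restarts are unrestricted.

For a mechanism with $n$ discrete samples, a proof of cost $\epsilon$ guarantees $(\epsilon+\ln n)$-differential privacy, and this is tight. Under approximate privacy the additional loss is asymptotically much smaller, but still unbounded. For fixed $\epsilon>0$ and $n^{-O(1)}\le\delta\le1/16$, its worst-case value is $\sqrt{2\ln2\cdot\ln n}\pm O(\log\log n)$. We determine the loss to the same accuracy for all smaller $\delta$. For $\delta\le2^{-k-3}$, a fixed number $k$ of ordered shadows multiplies it by $k$. With one shadow, our lower bounds are loop-free programs accepted by ShadowDP's published typing rules.

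## 1 Introduction

Handwritten proofs of differential privacy are often wrong [11], and this has motivated tools that check them. One line of work builds on probabilistic couplings [1, 2]. Another, beginning with LightDP [16], builds on *randomness alignments*: injective maps from the noise of one run to noise that gives the same output on an adjacent input.

LightDP fixes the alignment of each sample when it is drawn. To verify Report Noisy Max, Wang, Ding, Wang, Kifer and Zhang [14] added a *shadow execution*, which runs on the adjacent input with unchanged noise. At any sampling command, a *selector* may replace the aligned execution by the shadow, at no charge. CheckDP [13] later adopted the same device.

In this paper, we ask what this switch really costs. The answer is not zero. Runs that last switch at different times can be aligned to the same noise, so the privacy theorem of [14] does not hold for all selectors (Section 2.3). There could be $n$ such runs, one for each sample. However, a proof makes its choices online and holds only one aligned execution at a time. We show that this limits the collisions to about $2^{\sqrt{2\log n}}$ outside an event of small probability, and that this many can occur.

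Throughout, $\log$ has base 2. For $0\le\delta\le1/2$, define

$$\ell=\min\{n,\lceil\log(1/\delta)\rceil\},\qquad L(n,\delta)=\ln\ell+\sqrt{2\ln2\cdot\ln(n/\ell)},\tag{1}$$

with $\ell=n$ when $\delta=0$. Equivalently, $e^{L(n,\delta)}=\ell\cdot2^{\sqrt{2\log(n/\ell)}}$.

Our contributions are as follows.

1. We isolate the proof obligations of shadow execution as a *certificate*, which extends to $k$ ordered shadows (Section 3).
2. We prove that a mechanism with $n$ discrete samples, certified with cost $\epsilon$, is $(\epsilon+kL(n,\delta)+O(\log\log n),\delta)$-differentially private for fixed $k$ and $\epsilon$. The main tool is a tail bound for subadditive random arrays (Section 4).
3. We prove a lower bound that matches up to $O(\log\log n)$, for $\epsilon>0$, $n\ge2k$ and $0\le\delta\le2^{-k-3}$. For $k=1$ the examples are ShadowDP programs, and the worst-case pure bound is exactly $\epsilon+\ln n$ (Section 5).

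These are worst-case results about the proof rule. The case studies of [14] lose nothing from switching (Section 4.1).

## 2 Preliminaries and Illustrating Example

### 2.1 Differential Privacy

**Definition 1** ([7, 8]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent inputs $D,D'$ and all output sets $E$,

$$P(M(D)\in E)\le e^\epsilon P(M(D')\in E)+\delta.$$

When $\delta=0$, it is $\epsilon$-differentially private.

We write $\mathrm{Lap}\,\tau$ for the distribution with mass proportional to $e^{-|x|/\tau}$ on the integers. Like the formal semantics of [14], we work with discrete distributions. The ShadowDP programs in this paper violate the stated bounds under continuous Laplace noise as well.

### 2.2 Shadow Execution

ShadowDP tracks an original execution on $D$, and an aligned execution ($\circ$) and a shadow execution ($\dagger$) on $D'$. The type of a variable records its distance from the original value in each of the latter two. For a private input $q$, these distances are written $\hat q^\circ$ and $\hat q^\dagger$.

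A sampling command has the form $\eta:=\mathrm{Lap}\,\tau,\ \mathcal S,\ e$, with a selector $\mathcal S$ and a shift $e$. Both annotations may depend on the state and on $\eta$. Rule T-Laplace applies only where the shadow follows the original control flow, and does the following.

- It checks that $\eta\mapsto\eta+e$ is injective.
- If $\mathcal S$ evaluates to $\dagger$, it replaces every aligned distance by the shadow distance. The cost counter is then reset to zero.
- It gives $\eta$ aligned distance $e$ and shadow distance $0$. The cost counter increases by $|e|/\tau$.

Rule T-If asserts that the aligned execution takes the original branch. Rule T-Return requires a numeric output to have aligned distance $0$. We call a program *accepted with cost $\epsilon$* if it type checks, its assertions always hold, and its final cost is always at most $\epsilon$.

### 2.3 A Collision

Consider the following program, with precondition $\hat q^\circ=\hat q^\dagger$ and $q,\ q+\hat q^\circ\in\{0,1\}$.

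```
out := 0;
η1 := Lap (1/ε), ∘, q̂°;
η2 := Lap (1/ε), (0 ≤ η1 < 1) ? ∘ : †, 0;
if (q ≤ η1 < 2) out := 1 else out := 0;
return out
```

Both shifts are injective. If $0\le\eta_1<1$, the aligned execution moves $q$ and $\eta_1$ equally, and the test is unchanged. Otherwise $\eta_1$ is not moved, and the test has the same value for $q=0$ and $q=1$. The program is therefore accepted with cost $\epsilon$. Yet

$$\frac{P(M(0)=1)}{P(M(1)=1)}=\frac{P(0\le\eta_1<2)}{P(1\le\eta_1<2)}=1+e^\epsilon.$$

When $\hat q^\circ=1$, both $\eta_1=0$ and $\eta_1=1$ are aligned to $1$. The Injectivity Lemma of [14] misses this because its case for sequential composition assumes that the aligned value of an earlier sample does not change. A selector can change it.

### 2.4 Approach Overview

We study collisions from the side of $D'$. Reveal its noise one sample at a time, and track the original runs that could be aligned to the noise seen so far. With one shadow, at most one candidate is born per step, and a candidate that dies never returns. At any fixed time, the expected number of living candidates born after a given moment is at most one, whatever happened before that moment.

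Heuristically, a group of $K$ candidates can then be alive only a $1/K$ fraction of the time. Growing a second group while the first survives takes about $K$ times as long as growing the first. Reaching $2^J$ candidates thus takes about $2\cdot4\cdots2^J\approx2^{J^2/2}$ steps. Section 4 proves this limit with a potential function, and Section 5 attains it with alternating AND and OR gates.

## 3 Shadow Certificates

Fix an ordered pair of adjacent inputs $(D,D')$. A mechanism with $n$ samples is a function $M(D,\eta)$ of a noise vector $\eta\in\mathcal X^n$, where $\mathcal X$ is countable. The noise has the same law $\mu$ on both inputs, with positive conditional probabilities $\mu(\eta_t\mid\eta_{<t})$. Terminating programs that draw at most $n$ samples can be padded with unused ones.

We number the executions on $D'$ from $0$ to $k$. Executions $0,\dots,k-1$ are the shadows, and execution $k$ is the aligned one. They are *ordered*: an execution may continue itself or restart from one with a smaller number.

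**Definition 2 (Certificate).** A *$k$-shadow certificate of cost $\epsilon$* gives, for each time $1\le t\le n$ and execution $j$, three functions of $\eta_{\le t}$:

- a parent $\sigma_t^j\in\{0,\dots,j\}$;
- a sample $f_t^j\in\mathcal X$, with $f_t^0=\eta_t$;
- a charge $c_t^j\ge0$, with $c_t^0=0$.

The noise $A_t^j$ and cost $V_t^j$ of execution $j$ start as the empty vector and $0$. With $i=\sigma_t^j$, they evolve by

$$A_t^j=(A_{t-1}^i,f_t^j),\qquad V_t^j=V_{t-1}^i+c_t^j.$$

The following must hold for all $\eta$, $t$ and $j$.

- **(C1)** For fixed $\eta_{<t}$, the function $f_t^j$ is injective in $\eta_t$.
- **(C2)** $\mu(\eta_t\mid\eta_{<t})\le e^{c_t^j}\mu(f_t^j\mid A_{t-1}^i)$.
- **(C3)** $M(D',A_n^k)=M(D,\eta)$ and $V_n^k\le\epsilon$.

A mechanism is *$k$-certified with cost $\epsilon$* if every ordered adjacent pair has such a certificate.

For $k=1$, parents $0$ and $1$ are the selectors $\dagger$ and $\circ$. Condition (C1) is the side condition of T-Laplace, (C2) is the justification for its charge, and (C3) is what the distances and assertions are designed to establish.

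Our upper bound concerns certificates. We do not re-prove that the rest of ShadowDP's type system establishes these obligations for every program. For the programs in our lower bound, we check the typing rules directly.

## 4 Soundness

We first reduce privacy to counting candidates. We then prove a tail bound for such counts and derive the privacy theorem.

### 4.1 Counting Collisions

Fix a certificate. A *lineage* of length $s$ is a nondecreasing sequence $\lambda\in\{0,\dots,k\}^s$. A vector $\eta\in\mathcal X^s$ *follows* $\lambda$ if $\sigma_t^{\lambda_t}=\lambda_{t-1}$ for $2\le t\le s$.

Tracing parents backwards shows that, for each $j$, a vector $\eta$ follows exactly one lineage ending in $j$. For this lineage,

$$A_s^j=f^\lambda(\eta):=(f_1^{\lambda_1},\dots,f_s^{\lambda_s}),\qquad V_s^j=\sum_{t\le s}c_t^{\lambda_t}.$$

Each $f^\lambda$ is injective, since (C1) recovers $\eta$ one coordinate at a time.

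Draw $Y\sim\mu$ and, independently, uniform variables $U_1,\dots,U_n\in[0,1]$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by $Y_{\le s}$ and $U_{\le s}$. A lineage $\lambda$ of length $s$ is *alive* if some $\eta$ follows it, satisfies $f^\lambda(\eta)=Y_{\le s}$, and satisfies

$$U_t\le\rho_t:=e^{-c_t^{\lambda_t}}\frac{\mu(\eta_t\mid\eta_{<t})}{\mu(Y_t\mid Y_{<t})}\qquad\text{for all }t\le s.$$

This $\eta$ is unique, and we call it the *witness*. By (C2), $\rho_t\le1$. The empty lineage is always alive. Let $N$ be the number of alive lineages of length $n$ that end in $k$.

**Lemma 1 (Counting).**

(a) Every prefix of an alive lineage is alive.

(b) Let $\pi$ be a lineage of length $v<s$, and fix $j$. Given $\mathcal F_v$, the expected number of alive lineages of length $s$ that extend $\pi$ and end in $j$ is at most $1$.

(c) For every output set $E$,

$$P(M(D)\in E)\le e^\epsilon\,\mathbb E\big[N\cdot\mathbf 1\{M(D',Y)\in E\}\big].$$

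*Proof.* For (a), truncate the witness.

For (b), we may assume by (a) that $\pi$ is alive, with witness $h$. By uniqueness, every witness of an extension of $\pi$ begins with $h$. Suppose $\eta\in\mathcal X^s$ begins with $h$ and follows an extension $\lambda$ of $\pi$. Put $y=f^\lambda(\eta)$. The conditional probability that $\eta$ witnesses $\lambda$ is

$$\prod_{t=v+1}^s\mu(y_t\mid y_{<t})\,\rho_t=\prod_{t=v+1}^se^{-c_t^{\lambda_t}}\mu(\eta_t\mid\eta_{<t})\le\mu(\eta\mid h).\tag{2}$$

Each $\eta$ follows only one lineage ending in $j$, so summing over $\eta$ proves (b).

For (c), take $v=0$ and $s=n$ in (2). A vector $\eta$ witnesses its lineage ending in $k$ with probability $e^{-V_n^k}\mu(\eta)\ge e^{-\epsilon}\mu(\eta)$. On this event $Y=A_n^k$, so $M(D',Y)=M(D,\eta)$. Sum over all $\eta$ with $M(D,\eta)\in E$. ∎

If $N\le1$ always, switching is free. This holds when every selector is $\circ$. It also holds for Report Noisy Max, where the last switch occurs at the returned index, which $Y$ determines. These two cases cover the case studies of [14].

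### 4.2 Subadditive Arrays

**Definition 3 (Population).** A *population* is a family of nonnegative random variables $Z(u,s)$, for $0\le u\le s\le n$, such that $Z(u,s)$ is $\mathcal F_s$-measurable, $Z(u,u)=0$, and:

- **(P1)** $Z(s-1,s)\le1$;
- **(P2)** $Z(u,s)\le Z(u,v)+Z(v,s)$ for $u\le v\le s$;
- **(P3)** $\mathbb E[Z(u,s)\mid\mathcal F_u]\le1$.

One should think of $Z(u,s)$ as the number of candidates born in $(u,s]$ and alive at time $s$. For $0<\theta\le1$, our potential is the Euler product

$$\psi(x)=\prod_{i\ge1}\left(1+\frac{\theta x}{2^i}\right),\qquad x\ge0.$$

**Lemma 2 (Potential).** If $s-u\le2^g$ for an integer $g\ge0$, then

$$\mathbb E[\psi(Z(u,s))\mid\mathcal F_u]\le e\,(2+2\theta)^g.$$

*Proof.* The function $\psi$ is a power series with nonnegative coefficients, so it is increasing and convex. It also satisfies $\psi(2x)=(1+\theta x)\psi(x)$. For $0\le y\le x$ with $x>0$, convexity on $[x,2x]$ gives

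$$\psi(x+y)\le\psi(x)+\frac yx\big(\psi(2x)-\psi(x)\big)=\psi(x)(1+\theta y).$$

Hence, for all $x,y\ge0$,

$$\psi(x+y)\le\psi(x)(1+\theta y)+\psi(y)(1+\theta x).\tag{3}$$

We use induction on $g$. The case $g=0$ follows from (P1) and $\psi(1)\le e$.

For $g\ge1$, split $(u,s]$ at $v$ into two intervals of length at most $2^{g-1}$. Apply (P2) and (3) with $x=Z(u,v)$ and $y=Z(v,s)$. Condition first on $\mathcal F_v$, which determines $x$, and then on $\mathcal F_u$. By (P3) and the induction hypothesis, each term on the right of (3) has conditional expectation at most $(1+\theta)\,e\,(2+2\theta)^{g-1}$. ∎

Next we control all endpoints in a window at once. Put

$$G(g)=64(g+1)^2\,2^{\sqrt{2g}}.$$

**Lemma 3 (Window).** For every $u$ and integer $g\ge0$,

$$P\Big(\max_{u\le s\le\min(u+2^g,n)}Z(u,s)>G(g)\ \Big|\ \mathcal F_u\Big)\le\frac1{16}.$$

*Proof.* Take $\theta=1/(g+1)$, and consider the dyadic subintervals of $(u,u+2^g]$ that end by time $n$. For $0\le i\le g$, at most $2^{g-i}$ of them have length $2^i$. By Lemma 2, each such interval has conditional expected potential at most $e^22^i$. The conditional expected sum of all their potentials is therefore at most $e^2(g+1)2^g$.

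Let $a=\lceil\sqrt{2g}\rceil+5$. Keeping the first $a$ factors of $\psi$ gives

$$\psi(2^a/\theta)\ge2^{a(a-1)/2}\ge2^{g+4.5\sqrt{2g}+10}\ge16e^2(g+1)2^g.$$

By Markov's inequality, with conditional probability at least $15/16$, every one of these intervals has $Z\le2^a/\theta$. Each $(u,s]$ in the window is a disjoint union of at most $g+1$ of them. So (P2) gives $Z(u,s)\le(g+1)^22^a\le G(g)$. ∎

**Lemma 4 (Tail).** Let $\ell$ be an integer with $1\le\ell\le n$, and let $g=\lceil\log(n/\ell)\rceil$. For every integer $x\ge2\ell$,

$$P\big(Z(0,n)>x\,(G(g)+1)\big)\le2^{-x}.$$

*Proof.* Write $G=G(g)$ and set $T_0=0$. If $T_i<n$, let $T_{i+1}$ be the first $s>T_i$ at which $Z(T_i,s)>G$ or $s=\min(T_i+2^g,n)$. If $T_i=n$, let $T_{i+1}=n$. These are stopping times. By (P1) and (P2), $Z(T_i,T_{i+1})\le G+1$.

Say that piece $i$ *overflows* if $Z(T_i,T_{i+1})>G$. This event is determined by time $T_{i+1}$. Applying Lemma 3 on each event $\{T_i=u\}$ shows that it has probability at most $1/16$ given $\mathcal F_{T_i}$.

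If $Z(0,n)>x(G+1)$, then $T_x<n$ by (P2). Since $\ell2^g\ge n$, fewer than $\ell$ of the first $x$ pieces have length $2^g$. All the others overflow, so at least $x/2$ do. A union bound over sets of pieces gives probability at most $2^x16^{-x/2}=2^{-x}$. ∎

### 4.3 Privacy

**Theorem 1 (Privacy).** Let $M$ draw $n$ discrete samples and be $k$-certified with cost $\epsilon$.

(i) $M$ is $\big(\epsilon+\ln\binom{n+k-1}k\big)$-differentially private.

(ii) For every $0\le\delta\le1/2$, $M$ is $(\epsilon',\delta)$-differentially private with

$$\epsilon'=\epsilon+kL(n,\delta)+k\ln(1+\epsilon)+C_k\log\log(4n),$$

where $C_k$ depends only on $k$.

*Proof.* There are $\binom{n+k-1}k\le n^k$ lineages of length $n$ ending in $k$, so Lemma 1(c) gives (i). It also gives (ii) when $\ell=n$. Assume from now on that $\ell=\lceil\log(1/\delta)\rceil$.

*A tree of lineages.* A lineage *jumps* at time $t$ if $\lambda_t>\lambda_{t-1}$, where $\lambda_0=0$. Call it *fresh* if it is empty or ends with a jump. A fresh lineage is determined by the time, if any, of its jump to each of $1,\dots,k$. Hence there are at most $(n+1)^k$ fresh lineages.

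Consider the fresh prefixes of the alive lineages of length $n$. Under the prefix order they form a tree of depth at most $k$. A lineage of length $n$ is determined by its longest fresh prefix, so $N$ is at most the size of this tree.

*A population for each fresh lineage.* Fix a fresh $\pi$ of length $u$ with last entry $j$, taking $j=0$ if $\pi$ is empty. For $u<t\le s$, let $I_{t,s}$ indicate that some alive lineage of length $s$ extends $\pi$ and makes its next jump at time $t$. Put $I_{t,s}=0$ for $t\le u$, and define

$$Z_\pi(v,s)=\frac1k\sum_{t=v+1}^sI_{t,s}.$$

Property (P1) is immediate. By Lemma 1(a), $I_{t,s}$ is nonincreasing in $s$, which gives (P2).

For (P3), first let $v\ge u$, and pad $\pi$ to length $v$ with copies of $j$. Then $kZ_\pi(v,s)$ is at most the number of alive length-$s$ extensions of the padded lineage that end above $j$. There are at most $k$ possible last entries, so Lemma 1(b) gives (P3). If $v<u$, then $Z_\pi(v,s)$ equals $0$ for $s\le u$ and $Z_\pi(u,s)$ otherwise, and (P3) follows by conditioning. Thus $Z_\pi$ is a population.

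*The size of the tree.* A node $\pi$ has at most $k$ children for each jump time, and so at most $k^2Z_\pi(0,n)$ children. Set

$$g=\lceil\log(n/\ell)\rceil,\qquad x=2\ell+\big\lceil\log\big(e^\epsilon(n+1)^{2k}\big)\big\rceil,\qquad Q=x\,(G(g)+1).$$

By Lemma 4 and a union bound, all fresh $\pi$ satisfy $Z_\pi(0,n)\le Q$, except with probability $(n+1)^k2^{-x}$. When they do, $N\le K:=(k+1)(k^2Q)^k$. Since always $N\le n^k$, Lemma 1(c) gives

$$P(M(D)\in E)\le e^\epsilon K\,P(M(D')\in E)+e^\epsilon(n+1)^{2k}2^{-x}.$$

The last term is at most $2^{-2\ell}\le\delta$. Finally, $x=O_k((1+\epsilon)\,\ell\log(2n))$ and $\sqrt{2g}\le\sqrt{2\log(n/\ell)}+\sqrt2$. Hence

$$Q=O_k\big((1+\epsilon)\log^3(2n)\,e^{L(n,\delta)}\big),$$

and taking the logarithm of $K$ proves (ii). ∎

## 5 Tightness

We now construct certified mechanisms that match Theorem 1. On one input they test whether their noise satisfies a formula. On the other, they also accept noise that nearly satisfies it.

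### 5.1 Repairing a Formula Online

A *formula* is a binary tree of AND and OR gates whose leaves are distinct, unnegated variables, read from left to right. Its size $|F|$ is the number of leaves. For an assignment, let $d_F$ be the least number of bits that must be flipped to make $F$ true. Then

$$d_{F\wedge F'}=d_F+d_{F'},\qquad d_{F\vee F'}=\min(d_F,d_{F'}).$$

For a uniform assignment, put $\alpha(F)=P(d_F=0)$ and $\beta(F)=P(d_F=1)$.

**Lemma 5 (Probing).** For every formula $F$ there is a rule that decides, from the earlier bits only, whether each position is a *probe*. The first position is always a probe. Whenever $d_F=1$, flipping the last probed bit makes $F$ true.

*Proof.* We use structural induction. A single variable is probed.

For $F\wedge F'$, use the rule for $F$. Then use the rule for $F'$ if $d_F=0$, and make no further probes otherwise. If the total distance is $1$, the last probe lies in the subformula at distance $1$, and the other subformula is true.

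For $F\vee F'$, use the rule for $F$. Then make no further probes if $d_F=1$, and use the rule for $F'$ otherwise. If the minimum distance is $1$, the last probe lies in a subformula at distance $1$. ∎

A probe will be a switch to a shadow, followed by a bit flip. Each switch undoes the previous flip and refunds its cost.

**Lemma 6 (Realization).** Let $F$ be a formula with $\alpha=\alpha(F)$ and $\beta=\beta(F)$. Let $r\ge k$ satisfy $r|F|\le n-1$, and put

$$P_0=\alpha^r,\qquad P_1=\binom rk\beta^k\alpha^{r-k}.$$

Suppose that $\epsilon>0$ and

$$e^{\epsilon'-\epsilon}<\frac{P_0+P_1-4\delta}{P_0}.\tag{4}$$

Then some mechanism with a one-bit input, a one-bit output and $n$ independent Laplace samples is $k$-certified with cost $\epsilon$ but is not $(\epsilon',\delta)$-differentially private. For $k=1$, it is a loop-free program accepted by ShadowDP with cost $\epsilon$.

*Proof.* *The mechanism.* Choose $\epsilon_0\in(0,\epsilon)$ so that (4) holds with $\epsilon_0$ in place of $\epsilon$. Let $\tau$ be large and $B=4\lceil\tau^2\rceil$. Draw $\eta_1,\dots,\eta_{n-1}$ with scale $\tau$, and $\eta_n$ with scale $1/\epsilon_0$.

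For samples in $[-B,B)$, define the bits

$$b_t=\lfloor\eta_t\rfloor\bmod2\quad(t<n),\qquad z=\lfloor\eta_1/2\rfloor\bmod2.$$

Outside this range, set the bits to $0$. We flip $b_t$ by adding $1-2b_t$ to $\eta_t$, and flip $z$ by adding $2-4z$ to $\eta_1$. Outside the range, a flip does nothing. Each flip is a bijection that preserves the range and all other bits.

Evaluate $r$ copies of $F$ on consecutive disjoint blocks of the bits $b_t$. Define three events:

- $R$: the first $n-1$ samples lie in $[-B,B)$, and $z=0$;
- $S$: all $r$ copies are true;
- $W$: exactly $k$ copies are false, and each of them has distance $1$.

On input $q\in\{0,1\}$, the mechanism outputs $1$ exactly when

$$R\ \wedge\ (\eta_n\ge q)\ \wedge\ \big(S\vee(W\wedge q=0)\big).\tag{5}$$

*The certificate.* Let the adjacent input be $q+\Delta$. Unless stated otherwise, each execution is its own parent and uses the original sample. Each charge is the absolute shift divided by the scale. Before time $n$, we do the following.

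- If $\Delta=0$, nothing is shifted.
- If $\Delta=-1$, execution $k$ flips $z$ at time $1$.
- If $\Delta=1$, let $i$ be the number of false copies before the copy being read. If $i<k$, execution $i+1$ applies Lemma 5 to the current copy. At each probe it takes parent $i$ and flips the current bit.

Let $\Omega=R\wedge W$. At time $n$, execution $k$ takes parent $k$ if $\Omega$ holds and parent $0$ otherwise. It uses the sample $\eta_n+\Delta$.

Given the past, each sample map is the identity, a flip or a translation. This gives (C1), and (C2) holds for Laplace noise. A lineage contains at most $k$ flips, each of size at most $2$. So the final cost is at most $\epsilon_0+2k/\tau$, which is at most $\epsilon$ for large $\tau$.

It remains to compare the outputs. The last shift always preserves the test $\eta_n\ge q$. If $\Omega$ fails, the earlier samples are unchanged and the rest of (5) does not depend on $q$, so the outputs agree. They also agree when $\Delta=0$.

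Suppose $\Omega$ holds and $\Delta=-1$. The original output is $0$ because $q=1$ and $S$ fails. The aligned output is $0$ because its bit $z$ equals $1$.

Suppose $\Omega$ holds and $\Delta=1$. We claim that after each copy, if $i$ copies have been false so far, then execution $i$ satisfies all copies read so far. This holds initially. Execution $i$ uses the original samples in the next copy, so the claim persists if that copy is true. If it is false, execution $i+1$ restarts from execution $i$ at the last probe and repairs the copy, by Lemma 5. Thus execution $k$ ends with $R\wedge S$, and both outputs equal the value of the test $\eta_n\ge0$. This proves (C3).

*The violation.* As $\tau\to\infty$, the bits $z,b_1,\dots,b_{n-1}$ become jointly uniform, and the probability of leaving $[-B,B)$ tends to $0$. Let $a=P(\eta_n\ge0)\ge1/2$, so that $P(\eta_n\ge1)=e^{-\epsilon_0}a$. Then

$$P(M(0)=1)-e^{\epsilon'}P(M(1)=1)\ \longrightarrow\ \frac a2\big(P_0+P_1-e^{\epsilon'-\epsilon_0}P_0\big)>2a\delta\ge\delta.$$

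Any sufficiently large $\tau$ therefore gives a violation.

*Typing for $k=1$.* Use the precondition of Section 2.3, with $\Delta=\hat q^\circ$. The program initializes `out` and samples $n$ distinct variables. It then branches on (5), assigns $1$ or $0$ to `out`, and returns it.

Each bit is a step function with finitely many pieces. Hence the selectors, the shifts and (5) can all be written with comparisons and nested conditional expressions. The annotations at time $t$ mention only $\hat q^\circ$ and $\eta_{\le t}$. None of these is assigned again, so all distances are well formed.

No sampling command lies under a branch, so the only premise of T-Laplace left to check is (C1). By induction on $t$, the rule gives the first $t$ samples the aligned values $A_t^1$, and the cost counter equals $V_t^1$. The assertions inserted by T-If say that (5) has the same value in the aligned execution, which we proved above. Both branches assign a constant, so `out` has aligned distance $0$ and T-Return applies. ∎

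### 5.2 Amplification

We now need a small formula that is rarely true, but is often one flip away from being true.

**Lemma 7 (Amplification).** For every real $m\ge1$ there is a formula $F$ with $|F|\le m$, $\beta(F)\ge1/2$, and

$$\sqrt{2\log m}-O(\log\log(4m))\le\log\frac1{\alpha(F)}\le O(\log(2m)).$$

*Proof.* For bounded $m$, a single variable suffices. For large $m$, we use an integer $J\ge3$, chosen below. Let $h$ be the least positive integer with $h2^{-h}\le1/(8J)$. Then $h\ge6$ and $h=O(\log J)$.

Let $F_0$ be the AND of $h$ variables. Write $\alpha_i=\alpha(F_i)$ and $\beta_i=\beta(F_i)$, so that $\alpha_0=2^{-h}$ and $\beta_0=h2^{-h}$. Define $F_{i+1}$ as the OR of

$$w_i=\lfloor1/(2\alpha_i)\rfloor$$

terms, each the AND of two copies of $F_i$. All copies use disjoint variables.

A term has distance $0$ with probability $\alpha_i^2$, and distance $1$ with probability $2\alpha_i\beta_i$. Since $1/2-\alpha_i\le w_i\alpha_i\le1/2$, union bounds give

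$$\alpha_{i+1}\le\alpha_i/2,\qquad\beta_{i+1}\le\beta_i.$$

The event that exactly one term is true gives

$$\alpha_{i+1}\ge w_i\alpha_i^2(1-w_i\alpha_i^2)\ge\frac{\alpha_i}2(1-3\alpha_i).$$

The event that one term has distance $1$ and all the others have distance at least $2$ gives

$$\beta_{i+1}\ge2w_i\alpha_i\beta_i\big(1-w_i(\alpha_i^2+2\alpha_i\beta_i)\big)\ge\beta_i(1-3\alpha_i-\beta_i).$$

We have $\sum_i3\alpha_i\le6/64$ and $\sum_{i<J}\beta_i\le1/8$. Therefore

$$2^{-h-i-1}\le\alpha_i\le2^{-h-i},\qquad\beta_J\ge h2^{-h-1}.$$

Let $F$ be the OR of $\lceil1/\beta_J\rceil$ disjoint copies of $F_J$. The number of copies is at most $2/\beta_J\le2^h$, and

$$2^{-h-J-1}\le\alpha(F)\le2\alpha_J/\beta_J\le2^{-J}.$$

Also $P(d_F\le1)\ge1-1/e$, so $\beta(F)\ge1-1/e-1/8>1/2$.

For the size, $|F_{i+1}|=2w_i|F_i|\le2^{h+i+1}|F_i|$. Hence, for an absolute constant $C$,

$$\log|F|\le h+\log h+hJ+\frac{J(J+1)}2\le\frac{J^2}2+CJ\log J.$$

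Put $y=\sqrt{2\log m}$ and $J=\lfloor y-2C\log y\rfloor$. For large $m$, we have $J\ge3$ and $J^2/2\le y^2/2-Cy\log y$. Thus $|F|\le m$, and the bounds on $\alpha(F)$ follow. ∎

### 5.3 The Lower Bound

**Theorem 2 (Tightness).** Let $\epsilon>0$.

(i) For every $n\ge2$ and $\epsilon'<\epsilon+\ln n$, some loop-free program with $n$ samples is $1$-certified and accepted by ShadowDP with cost $\epsilon$, but is not $\epsilon'$-differentially private.

(ii) Let $k\ge1$, $n\ge2k$ and $0\le\delta\le2^{-k-3}$. Some mechanism with $n$ Laplace samples is $k$-certified with cost $\epsilon$, but is not $(\epsilon',\delta)$-differentially private for any

$$\epsilon'\le\epsilon+kL(n,\delta)-C'_k\log\log(4n),$$

where $C'_k$ depends only on $k$. For $k=1$, it is a loop-free program accepted by ShadowDP with cost $\epsilon$.

*Proof.* For (i), apply Lemma 6 with $F$ a single variable, $k=1$, $r=n-1$ and $\delta=0$. The right side of (4) equals $n$.

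For (ii), take $F$ from Lemma 7 with $m=\max\{1,n/(2k\ell)\}$. Write $\alpha=\alpha(F)$ and $\beta=\beta(F)$, and note that $\alpha\le1/2$. Let $r=k+r'$, where

$$r'=\min\left\{\left\lfloor\frac{\log(1/\delta)-k-3}{\log(1/\alpha)}\right\rfloor,\ \left\lfloor\frac{\ell-1}2\right\rfloor\right\}\ge0.$$

The first entry is read as infinite when $\delta=0$.

We first check that the $r$ copies fit. If $m>1$, then $r|F|\le k\ell m=n/2\le n-1$. If $m=1$, then $r\le k+(n-1)/2<n$.

By the choice of $r'$, we have $P_1\ge2^{-k}\alpha^{r'}\ge8\delta$. The right side of (4) therefore exceeds

$$\frac{P_1}{2P_0}=\frac12\binom rk\left(\frac\beta\alpha\right)^k\ge\frac12\left(\frac r{2k\alpha}\right)^k.\tag{6}$$

Since $\log(1/\delta)\ge\ell-1$,

$$r\ge\max\left\{1,\ \min\left\{\frac{\ell-k-4}{\log(1/\alpha)},\ \frac\ell2\right\}\right\}.$$

Lemma 7 gives $\log(1/\alpha)=O(\log(2n))$, so $\ln r\ge\ln\ell-O_k(\log\log(4n))$. It also gives

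$$\log(1/\alpha)\ge\sqrt{2\log(n/\ell)}-O_k(\log\log(4n)).$$

Thus the natural logarithm of (6) is at least $kL(n,\delta)-O_k(\log\log(4n))$, and Lemma 6 completes the proof. ∎

For fixed $k$ and $\epsilon>0$, Theorems 1 and 2 place the worst-case additional loss at $kL(n,\delta)\pm O(\log\log n)$, uniformly over $0\le\delta\le2^{-k-3}$. If also $\delta\ge n^{-O(1)}$, then $\ell=O(\log n)$, and the loss is

$$k\sqrt{2\ln2\cdot\ln n}\pm O(\log\log n).$$

## 6 Related Work

**Proofs by randomness alignment.** The closest work is ShadowDP [14], from which we take shadow executions, selectors and the cost counter. It extends LightDP [16], which has no switches. CheckDP [13] supports shadow execution and also checks injectivity one sample at a time. DPGen [15] uses alignments to synthesize mechanisms. Both draw their annotations from templates, and we do not claim that these templates can express our examples. Ding et al. [6] give sufficient conditions for privacy in terms of a separate acyclic alignment for each output.

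These works all rely on injective alignments. That an $n$-to-one map loses at most a factor of $n$ is elementary. We know of no earlier analysis of the distribution of collisions under shadow execution, or of the approximate privacy that results.

**Couplings and refutation.** Coupling proofs [1, 2] handle Report Noisy Max by fixing the output first and building a coupling for that output. They do not use selectors, and our examples do not apply to them. Counterexample generators, from statistical testing [5] to SuperDP [4], refute the privacy of a given program. Our results bound the worst violation over all mechanisms certified by a proof rule.

**Probabilistic tools.** The dyadic decomposition in Lemma 3 is the classical Rademacher–Menshov device. The stopping argument in Lemma 4 follows the idea of the John–Nirenberg inequality [9]; see Lê [10] for related inequalities for adapted processes. Iterating AND and OR gates to reshape probabilities is the amplification method of Valiant [12] and Boppana [3]. Lemma 7 adapts that method to separate the probabilities of distance zero and distance one.

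## 7 Conclusions and Future Work

Unrestricted switching to a shadow execution has a privacy cost, and we have determined its worst-case size for mechanisms with $n$ discrete samples. It is exactly $\ln n$ under pure privacy. For fixed $\epsilon$ and inverse-polynomial $\delta$, it is asymptotic to $\sqrt{2\ln2\cdot\ln n}$.

Our constants are not optimized, so the approximate upper bound improves on the pure one only for very large $n$. The lower-bound programs are large, and we checked them against the published rules without running the ShadowDP implementation. Natural next steps are to close the $O(\log\log n)$ gap, to find useful bounds for moderate $n$, and to determine the loss when the program and its selectors have bounded memory.
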